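# FLOW COVERAGE: SHARP RATES FOR OFFLINE LEARNING TO DIAGNOSE AND INTERVENE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A harness that supervises a tool-using agent must often be learned from logs in which hidden damage is labeled only occasionally. The existing guarantee for this problem, proved for RA-PEVI, requires labels at both ends of every relevant transition. We remove this requirement. Stretches of the log between two labels form a network on the time steps, and we bound the error of pessimistic learning by an energy of signed flows in this network. The resulting *flow coverage* coefficient is never larger than the paired-label coefficient, and it can be finite when the latter is infinite. We show that the coefficient is optimal up to constants for every network whose endpoints lie on one directed path, and that undirected connectivity determines whether learning is possible at all. Under the original assumptions, we also reduce the horizon dependence of the sample complexity from $H^4$ to $H$ and prove a lower bound matching in the horizon, the dimensions, and paired-label coverage.

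## 1 INTRODUCTION

A faulty tool call can corrupt an environment long before anything looks wrong. A harness that supervises the agent must therefore weigh the cost of checking for damage against the value of blocking or repairing it. Anonymous (2027) model this task as a partially observable Markov decision process (POMDP) whose hidden state is labeled at selected steps of an offline log. Their algorithm, RA-PEVI, estimates each latent transition from pairs of consecutive labels. Their Theorem 1 and Corollary 1 yield an explicit suboptimality bound, their equation (25), of worst-case order

$$\widetilde O\Big(W\sqrt{H^4S^2|\mathcal I|\,C_{\rm lat}/N}\Big).$$

Here $N$ is the number of episodes, $W$ bounds the total cost, $S$ counts the states, and $\mathcal I$ is the set of interventions. The coefficient $C_{\rm lat}$ measures coverage by consecutively labeled transitions. Their lower bound leaves open the dependence on the horizon, the dimensions, and paired-label coverage.

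Consecutive labels are scarce when audits are expensive. Labeling each step independently with probability $\nu$ inflates $C_{\rm lat}$ by $\nu^{-2}$, and labeling every second step makes it infinite. We therefore ask: *Which patterns of labels suffice to learn a good harness, and how many episodes does each pattern require?*

Our answer rests on the fact that the value of a policy can be learned without learning individual transitions. Consider three transition matrices and two competing models. Then

$$ABC-A'B'C'=(AB-A'B')C'-A(B-B')C'+A(BC-B'C').\tag{1}$$

Data on $AB$, $B$, and $BC$ thus control $ABC$, with no matrix inverted and without identifying $A$ or $C$. The coefficients $(1,-1,1)$ form a unit flow that crosses the middle step backward in time. We extend this observation to all flows and to history-dependent policies, and we determine its statistical cost.

Our contributions are as follows.

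- We prove a comparator guarantee of order $W\sqrt{C_{\rm flow}\log|\mathcal T|/N}$ for any finite model class $\mathcal T$ (Theorem 1). It allows adaptive logging, and the learner needs to know neither the logger nor the flow.
- We prove a lower bound for every coverage network (Theorem 2). It matches the upper bound up to constants on all *chained* networks, which include every network containing the one-step windows.
- Under the assumptions of Anonymous (2027), we show that the minimax rate is $\widetilde\Theta\big(W\sqrt{HS^2|\mathcal I|C_{\rm lat}/N}\big)$ (Corollary 1 and Theorem 3).

## 2 RELATED WORK

**Pessimistic offline learning.** The closest work is Anonymous (2027), whose model we adopt. We also use their device of comparing hybrid processes under a fixed history-dependent policy. Pessimism over a likelihood confidence set is due to Uehara & Sun (2021), and the likelihood inequality behind it is standard (Zhang, 2006). For fully observed MDPs with one-step coverage, Li et al. (2024) obtain minimax tabular rates and Wang et al. (2024) obtain horizon-free, variance-dependent bounds. Corollary 1 is a counterpart of those results for selective labels. Our second-moment potential adapts the total-variance argument (Azar et al., 2013; Wang et al., 2024; Xi & Xie, 2026) to overlapping windows inside which single transitions may be unidentified.

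**Privileged and intermittent state information.** Lee et al. (2023) and Cai et al. (2024) learn in POMDPs when every latent state is available in training. Chen et al. (2023) study online learning with missing states, and Kwon et al. (2024) use segmented policies to define coverage in latent MDPs. Without labels, history-dependent logging can make evaluation exponentially hard (Jajoo, 2026; Luo et al., 2026). Luo et al. also quantify the benefit of one extra read on a specific family.

**Flows in estimation.** Electrical resistance governs learning from pairwise comparisons (Hendrickx et al., 2019) and entrywise matrix estimation (Chen et al., 2024). From this literature we borrow the use of flows for upper bounds and voltages for lower bounds. In our setting the edges carry controlled transition kernels and share one variance budget, so the relevant energy is a maximum over cuts instead of a sum over all edges.

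## 3 PROBLEM FORMULATION

### 3.1 Hidden Damage, Diagnostics, and Interventions

All sets are finite. At stage $h\in[H]$ the state consists of hidden damage $d_h\in\mathcal D$ and an observed component $x_h\in\mathcal X$. Put $S=|\mathcal D||\mathcal X|$. The harness picks a diagnostic $m_h$, sees $y_h\sim O_{h,m_h}(\cdot\mid d_h,x_h)$, and picks an intervention $i_h\in\mathcal I$. Then

$$(d_{h+1},u_h)\sim T^\star_{h,i_h}(\cdot\mid d_h,x_h).$$

The observed outcome $u_h$ is either the next $x_{h+1}$ or a terminal outcome $z\in\mathcal Z$, in which case there is no next damage state. Termination occurs at a stage $\tau\le H$.

The initial damage is $d_{\rm clean}$. We take the law of $x_1$ as known. An unknown law is handled by prepending one cost-free, fully labeled stage that draws $x_1$.

### 3.2 Deployment Objective

Each stage has a known control cost $c(x_h,m_h,y_h,i_h)\in[0,c_{\max}]$, and termination has a known loss $\ell(z)\in[0,L_{\max}]$. The total cost lies in $[0,W]$, where $W=L_{\max}+Hc_{\max}$.

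A policy $\pi$ maps public histories, which contain actions and observations but no hidden states, to action distributions. We write $J_T(\pi)$ for its expected total cost under kernel $T$, and $\sigma(\pi)\le W$ for the standard deviation of that cost under $T^\star$. Finally, $\mathrm{SubOpt}(\pi)=J_{T^\star}(\pi)-\min_{\pi'}J_{T^\star}(\pi')$.

### 3.3 Offline Data with Selective Labels

The log contains $N$ episodes. A stage is *labeled* if $d_h$ is recorded. Stage 1 is labeled, as is every stage at which the full audit $m^{\rm rev}$, with output $d_h$, is used. We read every label as an output of $m^{\rm rev}$ and discard any other diagnostic used at that stage.

An episode then contains at most $2H$ observations $u_1,y_2,u_2,\dots,y_\tau,u_\tau$. The *query* of an observation is the last label before it, together with everything recorded since that label. The observation itself is the *answer*. There are two kinds of query:

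- An outcome query $(a,d_a,x_a,i_a,u_a,m_{a+1},y_{a+1},\dots,i_h)$, with $a\le h$, has answer $u_h$.
- A diagnostic query $(a,d_a,x_a,i_a,u_a,\dots,u_{h-1},m_h)$, with $a<h$, has answer $y_h$.

The *span* of a query is $h-a$ if it ends in $m^{\rm rev}$, and $h-a+1$ otherwise. The learner retains the queries of span at most a chosen $L\in[H]$. With $\mathcal F_n$ denoting the first $n$ episodes, define

$$q(p)=\frac1N\sum_{n=1}^N\Pr(\text{episode $n$ contains the retained query $p$}\mid\mathcal F_{n-1}).$$

For $L=1$, the retained queries are the rows $r=(h,d,x,i)$ and the cells $(r,u,m^{\rm rev})$. These are exactly the data used by RA-PEVI. Let $\rho^\pi(r)$ be the probability that $\pi$ visits $r$ under $T^\star$, and let $\rho^\pi(r,u)$ also require the nonterminal outcome $u$. The coefficients of Anonymous (2027) are

$$C_Q(\pi)=\max_r\frac{\rho^\pi(r)}{q(r)},\qquad C_K(\pi)=\max_{r,u}\frac{\rho^\pi(r,u)}{q(r,u,m^{\rm rev})},\qquad C_{\rm lat}=\max\{C_Q,C_K\},$$

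with $0/0=0$.

## 4 ALGORITHM: WINDOW-LIKELIHOOD PESSIMISM

### 4.1 Likelihood Between Labels

For a kernel $T$ and a query $p$, run the Bayes filter of $(O,T)$ along $p$, starting from the point mass at $d_a$. Use a fixed fallback belief whenever a normalizer vanishes. Let $P_T(\cdot\mid p)$ be the resulting prediction of the answer, and set

$$\mathcal L(T)=\sum_{(p,o)}\log P_T(o\mid p),$$

where the sum runs over the retained query–answer pairs in the log.

### 4.2 Pessimistic Planning

**Algorithm 1 (Window-Likelihood Pessimism).** The inputs are a finite class $\mathcal T$ of kernels, a span $L$, and a level $\Lambda$.

1. Form $\mathcal C=\{T\in\mathcal T:\mathcal L(T)\ge\max_{T'\in\mathcal T}\mathcal L(T')-2\Lambda-1\}$.
2. Return a policy $\widehat\pi$ that minimizes $\max_{T\in\mathcal C}J_T(\pi)$ to within $\epsilon_{\rm plan}$.

Step 2 is a robust planning problem, whereas RA-PEVI solves one penalized POMDP. Our results concern sample complexity, and we make no claim about running time.

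## 5 THEORETICAL ANALYSIS

**Assumption 1 (Model class).** The diagnostic kernels are known. Some $T^\circ\in\mathcal T$ satisfies $T^\circ\ge(1-\xi)T^\star$ entrywise, where $\xi=1/(2NH)$.

The second condition holds if $T^\star\in\mathcal T$. It also holds for every $T^\star$ when $\mathcal T$ is the grid of Appendix D.1.

**Assumption 2 (Representative labels up to span $L$).** Given the earlier episodes, the earlier retained queries and answers of the current episode, and the event that the next retained query is $p$, its answer has law $P_{T^\star}(\cdot\mid p)$.

This is a sequential missing-at-random condition (Rubin, 1976). Suppose each labeling decision precedes that stage's diagnostic output, and all labeling decisions and actions depend only on the log so far and on independent randomness. Then the hidden state is distributed according to the filter started at the last label, so Assumption 2 holds with $L=H$.

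For $L=1$ we can instead use the condition of Anonymous (2027) exactly as they impose it.

**Assumption 2′ (One-step representative labels).** Given $\mathcal F_{n-1}$, episode $n$ uses fresh environment randomness. Let $\mathcal G_h$ be its public history through $i_h$, and let $R_h$ indicate a label at $h$. Then $u_h\perp R_h\mid\mathcal F_{n-1},\mathcal G_h,d_h$. For nonterminal $u_h$, also $d_{h+1}\perp R_hR_{h+1}\mid\mathcal F_{n-1},\mathcal G_h,d_h,u_h$.

Write $D(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$ for squared Hellinger distance, and $D_T(p)=D(P_{T^\star}(\cdot\mid p),P_T(\cdot\mid p))$.

**Lemma 1.** *Suppose Assumption 1 holds, together with one of the following.*

*(a) Assumption 2 holds, $\Lambda=\log(3|\mathcal T|/\delta)$, and $\alpha=1/(2H)$.*

*(b) Assumption 2′ holds, $L=1$, $\mathcal T=\prod_h\mathcal T_h$ is a product over stages, $\Lambda=\sum_h\log(3H|\mathcal T_h|/\delta)$, and $\alpha=1$.*

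*Then, with probability at least $1-2\delta/3$, we have $T^\circ\in\mathcal C$ and*

$$\sum_pq(p)\min\{D_T(p),\alpha\}\le\frac{8\Lambda}N\qquad\text{for all }T\in\mathcal C.\tag2$$

We now define the coverage notion that turns (2) into a policy guarantee. A *window* is a directed edge $e=(a,b)$ with $1\le a<b\le H+1$. We write $h\in e$ if $a\le h<b$.

Run $\pi$ under $T^\star$, and label the stages $a$ and $b$ as well as those that $\pi$ audits. Let $\rho_e^\pi(p)$ be the probability that $p$ is the query of one of the observations $u_a,y_{a+1},\dots,u_{b-1},y_b$, counting only those that occur before the episode ends.

**Definition 1 (Flow coverage).** A *coverage profile* of $\pi$ is a set $\mathcal E$ of windows with numbers $C_e\in(0,\infty)$ such that

$$\sum_{e\in\mathcal E}\frac{\rho_e^\pi(p)}{C_e}\le q(p)\qquad\text{for every query }p.\tag3$$

A *unit flow* is a vector $f\in\mathbb R^{\mathcal E}$, with arbitrary signs, such that $\sum_{e\ni h}f_e=1$ for every $h\in[H]$. A set $U\subseteq[H+1]$ is *closed* if no window of $\mathcal E$ enters it from outside. Define

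$$C_{\rm flow}=\min_{f\text{ unit flow}}\ \max_{U\text{ closed}}\ \sum_{e\text{ leaving }U}C_ef_e^2,\qquad C_{\max}=\max_{e\in\mathcal E}C_e.$$

The profile is *chained* if some directed path in $\mathcal E$ from $1$ to $H+1$ visits every endpoint of every window in $\mathcal E$.

Subtracting the constraints at $h-1$ and $h$ shows that a unit flow is an ordinary flow of value one from $1$ to $H+1$. Hence $C_{\rm flow}<\infty$ exactly when these two nodes are connected in the *undirected* graph $\mathcal E$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $\Lambda=\log(3|\mathcal T|/\delta)$. With probability at least $1-\delta$, simultaneously for every comparator $\pi^\circ$ and every coverage profile of $\pi^\circ$,*

$$J_{T^\star}(\widehat\pi)-J_{T^\star}(\pi^\circ)\le12W\sqrt{\frac{C_{\rm flow}\Lambda}N}+320HW\sqrt{C_{\rm flow}C_{\max}}\,\frac\Lambda N+\frac WN+\epsilon_{\rm plan}.$$

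*On the same event, the following refinements hold.*

*(i) If the profile is chained, $W$ in the first term can be replaced by $\sigma(\pi^\circ)$.*

*(ii) For any nonnegative unit flow $f$, the same replacement is valid, with both $C_{\rm flow}$ and $C_{\max}$ replaced by $\max_eC_ef_e$.*

If $C_{\rm lat}(\pi^\circ)<\infty$, the windows $(h,h+1)$ with $C_e=C_{\rm lat}(\pi^\circ)$ form a chained profile with $C_{\rm flow}=C_{\rm lat}(\pi^\circ)$. The best profile is therefore never worse than paired-label coverage. This single profile already sharpens the earlier rate.

**Corollary 1 (Finite-sample rate under the original assumptions).** *Suppose the diagnostic kernels are known and Assumption 2′ holds. Run Algorithm 1 with $L=1$ and the grid and level of Appendix D.1, for which*

$$\Lambda=\widetilde O\big(H|\mathcal I|S(S+|\mathcal Z|)\big).$$

*With probability at least $1-\delta$, every $\pi^\circ$ satisfies*

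$$J_{T^\star}(\widehat\pi)-J_{T^\star}(\pi^\circ)\le12\sigma(\pi^\circ)\sqrt{\frac{C_{\rm lat}(\pi^\circ)\Lambda}N}+\frac{160WC_{\rm lat}(\pi^\circ)\Lambda}N+\frac WN+\epsilon_{\rm plan}.$$

Appendix C.4 shows how to retain the data-dependent guarantee of RA-PEVI at the same time.

To state the first lower bound, let

$$C_{\rm time}=\min_{f\text{ unit flow}}\max_{h\in[H]}\sum_{e\ni h}C_ef_e^2.$$

Each set $\{1,\dots,h\}$ is closed and each window contains some stage, so $C_{\rm time}\le C_{\rm flow}\le HC_{\rm time}$. In a chained profile every closed set meets the endpoints in an initial segment, so $C_{\rm flow}=C_{\rm time}$.

**Theorem 2 (Lower bound for every profile).** *Fix $N,k\ge1$, any set $\mathcal E$ of windows, and any positive numbers $C_e$ with $\sum_{e\ni h}1/C_e\le1/5$ for all $h$. There are $2^k$ models and a common i.i.d. logger with the following properties.*

1. *The models have two damage states, no control costs, and losses in $\{0,1\}$. Assumption 2 holds with $L=H$.*
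2. *In each model, $(\mathcal E,C)$ is a coverage profile of an optimal policy.*
3. *For every learner there is a model in which, with probability at least $1/7$,*

$$\mathrm{SubOpt}(\widehat\pi)\ge\frac1{256}\min\Big\{\sqrt{\frac{C_{\rm time}\,k}N},\ \frac1H\Big\}.$$

The normalization costs only a constant. Summing (3) over the outcome queries of stage $h$ gives $\Pr_\pi(\tau\ge h)\sum_{e\ni h}1/C_e\le1$ for any profile. At $h=1$, Cauchy–Schwarz then also gives $C_{\rm flow}\ge1$.

For a chained profile we have $C_{\rm flow}\le C_{\max}$. So for $N\ge H^2C_{\max}k$, Theorems 1 and 2 show that the minimax error at confidence $9/10$, over classes of $2^k$ models with $W=1$, is $\Theta(\sqrt{C_{\rm flow}k/N})$ with universal constants. If instead $1$ and $H+1$ are disconnected, then $C_{\rm time}=\infty$ and the error stays of order at least $1/H$ for every $N$.

**Theorem 3 (Tabular lower bound).** *Let $H\ge3$ and $C\ge4$, let $|\mathcal D|$ be a multiple of three, and let $|\mathcal I|\ge3$ be odd. For every $|\mathcal X|$ and $N$, there is a family of models with $|\mathcal Z|=2$ and $W=2$, and a common i.i.d. logger satisfying Assumptions 2 and 2′, such that in each model an optimal policy has $C_Q\le10$ and $C_K\le C$. Every learner has, in some model of the family,*

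$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge\frac1{1400}\min\Big\{1,\sqrt{\frac{C\,H\,S^2|\mathcal I|}N}\Big\}.$$

Thus, for $|\mathcal Z|\le S$, Corollary 1 is minimax optimal up to logarithms. Moreover, a bound stated only in terms of $C_Q$ and $C_K$ must pay for $C_K$ in full even when single labels are abundant.

## 6 EXAMPLES

**Overlapping windows.** Let $H=3$ and $\mathcal E=\{(1,3),(2,3),(2,4)\}$, with every $C_e=C\ge15$. There is no directed path from $1$ to $4$, so these windows cannot be concatenated into a trajectory. The flow $(1,-1,1)$ of (1) nevertheless gives $C_{\rm flow}=3C$. The logger of Appendix D.2 realizes this profile, and the policy that always continues there has $C_{\rm lat}=\infty$.

**Independent labels.** Suppose $\pi^\circ$ uses only the current stage's observations and never audits. At each stage the logger independently follows $\pi^\circ$ with probability $1-\zeta$, and otherwise makes other non-audit choices based on the log. Each stage after the first is labeled independently with probability $\nu$. Assume the stagewise state occupancies of $\pi^\circ$ are at most $C_0$ times those of the logger. If $H\ge3$ and episodes never end early, then $C_{\rm lat}(\pi^\circ)\ge\nu^{-2}$.

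Take $L=H$ and count node $H+1$ as labeled. Let $A_e$ be the event that $a$ and $b$ are consecutive labeled stages and the logger follows $\pi^\circ$ throughout $e$. These events are disjoint for fixed $a$ and independent of the state at $a$. Hence $C_e=C_0/\Pr(A_e)$ is a profile.

Let $\nu'=1-(1-\nu)(1-\zeta)\le\nu+\zeta$. Form a random path from $1$ to $H+1$ by keeping each interior node independently with probability $\nu'$, and let $f_e$ be the probability that the path uses $e$. Then $\Pr(A_e)\ge(1-\zeta)(\nu/\nu')^2f_e$. Theorem 1(ii) therefore applies with

$$\max_eC_ef_e\le\frac{C_0}{1-\zeta}\Big(1+\frac\zeta\nu\Big)^2.$$

For $\zeta\le\min\{\nu,1/2\}$, the factor $\nu^{-2}$ is replaced by a constant.

## 7 CONCLUSION

Selective labels induce a network on the time steps, and signed flows in this network govern offline learning of a harness. Flow coverage gives the minimax rate on chained profiles, and its one-step case settles the tabular rate left open for RA-PEVI. For profiles that are not chained, our large-sample upper and lower bounds can differ by a factor of $H$ in the number of episodes. Closing that gap and finding practical planners remain open.

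## A PROOF PRELIMINARIES

A policy is defined on all public histories and is held fixed when the kernel changes. The next lemma controls the effect of one observation on a quadratic potential.

**Lemma 2.** *Let $P,P'$ be distributions on a finite set, and let $X$ be a function with $|X|\le1$ and $\mathbb E_{P'}X=0$. Let $|M|\le1$, $f\in\mathbb R$, $g>0$, and $\alpha\in(0,1]$. For $G(z)=-fz-gz^2$,*

$$\mathbb E_PG(M+X)-G(M)\le\kappa(f,g)\min\{D(P,P'),\alpha\},$$

*where $\kappa(f,g)=2K^2/g+2K/\alpha$ and $K=|f|+2g$.*

*Proof.* Write $D=D(P,P')$ and $s^2=\mathbb E_PX^2$. The left side equals $-(f+2gM)\mathbb E_PX-gs^2$, which is at most $K|\mathbb E_PX|-gs^2$. This is at most $K$, which proves the claim when $D>\alpha$.

For $D\le\alpha$, use

$$P-P'=2\sqrt P\,(\sqrt P-\sqrt{P'})-(\sqrt P-\sqrt{P'})^2,\qquad\sum(\sqrt P-\sqrt{P'})^2=2D.$$

Cauchy–Schwarz gives $|\mathbb E_PX|\le2s\sqrt{2D}+2D$. Maximizing over $s$ yields $K|\mathbb E_PX|-gs^2\le2K^2D/g+2KD\le\kappa(f,g)D$. □

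## B CONFIDENCE UNDER SELECTIVE LABELS

*Proof of Lemma 1.* We first treat case (a).

**Step 1: likelihood control.** Fix $T\in\mathcal T$ and list the retained pairs $(p_t,o_t)$ chronologically. By Assumption 2, the conditional mean of $\sqrt{P_T(o_t\mid p_t)/P_{T^\star}(o_t\mid p_t)}$ is $1-D_T(p_t)\le\exp(-D_T(p_t))$. Therefore

$$\prod_t\sqrt{\frac{P_T(o_t\mid p_t)}{P_{T^\star}(o_t\mid p_t)}}\;\exp(D_T(p_t))$$

has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

$$\tfrac12\big(\mathcal L(T)-\mathcal L(T^\star)\big)+\sum_tD_T(p_t)\le\Lambda\qquad\text{for all }T\in\mathcal T.\tag4$$

**Step 2: the approximating kernel survives.** Spans are nondecreasing along the queries that start at a given label, so the retained ones form an initial run. The product of their predictive probabilities is a sum over hidden paths of products of entries of $O$ and $T$, with one entry of $T$ per transition.

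The log contains at most $NH$ transitions. Hence

$$\mathcal L(T^\circ)\ge\mathcal L(T^\star)+NH\log(1-\xi)\ge\mathcal L(T^\star)-1.$$

By (4), $\max_{\mathcal T}\mathcal L\le\mathcal L(T^\star)+2\Lambda$, so $T^\circ\in\mathcal C$. Every $T\in\mathcal C$ satisfies $\mathcal L(T)\ge\mathcal L(T^\star)-2\Lambda-2$. Since $\Lambda\ge1$, (4) gives

$$\sum_tD_T(p_t)\le2\Lambda+1\le3\Lambda.\tag5$$

**Step 3: passing to $q$.** Let $Y_n\in[0,1]$ be the sum of $\min\{D_T(p),\alpha\}$ over the at most $2H$ retained queries of episode $n$. Put $c_0=1-\exp(-1)>5/8$. Convexity gives

$$\mathbb E[\exp(-Y_n)\mid\mathcal F_{n-1}]\le\exp(-c_0\mathbb E[Y_n\mid\mathcal F_{n-1}]).$$

Markov's inequality and a union bound show that, with probability at least $1-\delta/3$,

$$c_0\sum_n\mathbb E[Y_n\mid\mathcal F_{n-1}]\le\sum_nY_n+\Lambda\qquad\text{for all }T\in\mathcal T.\tag6$$

The sum on the left is $N\sum_pq(p)\min\{D_T(p),\alpha\}$. For $T\in\mathcal C$ it is at most $4\Lambda/c_0$ by (5), which proves (2).

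**Case (b).** Fix $h$. An episode has at most two retained queries starting at $h$, and their predictions depend only on $T_h$. By Assumption 2′, the first answer has its true law given $\mathcal F_{n-1},\mathcal G_h,d_h$ and $R_h=1$. The second has its true law given also $u_h$ and $R_hR_{h+1}=1$.

Step 1 therefore applies to these queries alone, with level $\Lambda_h=\log(3H|\mathcal T_h|/\delta)$ and failure probability $\delta/(3H)$. Summing over $h$ gives (4), and Step 2 gives (5).

Apply Step 3 at each stage with level $\Lambda_h$, taking $Y_n$ to be half the sum of $D_T$ over these queries. Summing over $h$ gives $c_0N\sum_pq(p)D_T(p)\le3\Lambda+2\Lambda$, which proves (2). □

## C PROOF OF THE PERFORMANCE GUARANTEE

In Sections C.1 and C.2, fix $T$ and $\pi$ and rescale costs so that $W=1$.

### C.1 An Inequality for One Window

For a public history $\mathsf h$ and a damage state $d$, consider the expected total cost, including costs already paid, when the process continues from $(\mathsf h,d)$ under $T$ and $\pi$. Let $v(\mathsf h,d)$ be this quantity minus $J_{T^\star}(\pi)$. All values of $v$ lie in one interval of length one inside $[-1,1]$.

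Now run $\pi$ under $T^\star$. Let $V_h=v(\mathcal H_h^-,d_h)$, where $\mathcal H_h^-$ is the public history before the stage-$h$ diagnostic. After termination, let $V_h$ be the realized total cost minus $J_{T^\star}(\pi)$. Define

$$\phi_h=\mathbb EV_h,\qquad\psi_h=\mathbb EV_h^2\in[0,1].$$

Then

$$\phi_1=J_T(\pi)-J_{T^\star}(\pi),\qquad\phi_{H+1}=0,\qquad\psi_{H+1}=\sigma(\pi)^2.\tag7$$

These potentials do not depend on any choice of window, which is what allows overlapping windows to be combined.

**Lemma 3.** *For every window $e=(a,b)$, every $f\in\mathbb R$, and every $g>0$,*

$$f(\phi_a-\phi_b)\le g(\psi_b-\psi_a)+\kappa(f,g)\sum_p\rho_e^\pi(p)\min\{D_T(p),\alpha\}.$$

*Proof.* If the episode ends before stage $a$, then $V_a=V_b$. Otherwise condition on $(\mathcal H_a^-,d_a)$ and reveal the items

$$m_a,\ y_a,\ i_a,\ u_a,\ m_{a+1},\ \dots,\ u_{b-1},\ d_b$$

one at a time, stopping at termination. Maintain the belief $\mathbf b$ of the $T$-filter started at $d_a$. Reset it to the appropriate point mass after an audit and after $d_b$ is revealed. Let $M=\sum_d\mathbf b(d)v(\mathsf h,d)$, where $\mathsf h$ is the current public history. Then $M$ starts at $V_a$ and ends at $V_b$.

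Each item changes $M$ by an amount $X$ with $|X|\le1$. By the definition of $v$ and Bayes' rule, $X$ has mean zero when the item is drawn from the prediction of $\pi$ and the $T$-filter. This identity holds for any current belief, including the fallback.

For actions and for $y_a$, the predicted law is the true conditional law. Every other item is the answer to a query $p$ counted by $\rho_e^\pi$, and its predicted law is $P_T(\cdot\mid p)$. Its true conditional law is $P_{T^\star}(\cdot\mid p)$, because actions depend only on public history and the state at the last label is known.

Apply Lemma 2 to each item, sum, and take expectations. The left side telescopes to $\mathbb E[G(V_b)-G(V_a)]=f(\phi_a-\phi_b)-g(\psi_b-\psi_a)$. □

### C.2 Summing Along a Flow

**Lemma 4.** *Suppose $\sum_pq(p)\min\{D_T(p),\alpha\}\le\eta$, and let $(\mathcal E,C)$ be a profile of $\pi$. Let $f$ be a unit flow. Suppose $\gamma\in\mathbb R_{\ge0}^{\mathcal E}$ and $A,B,s\ge0$ satisfy*

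$$C_ef_e^2\le A\gamma_e,\qquad C_e\gamma_e\le B,\qquad\sum_{e=(a,b)}\gamma_e(\psi_b-\psi_a)\le s^2.$$

*Then $J_T(\pi)-J_{T^\star}(\pi)\le4s\sqrt{A\eta}+20\eta\sqrt{AB}/\alpha$.*

*Proof.* Windows with $\gamma_e=0$ have $f_e=0$ and can be dropped. For $t>0$, apply Lemma 3 with $(f_e,t\gamma_e)$ and sum over $e$. By (7), the left side is

$$\sum_h(\phi_h-\phi_{h+1})\sum_{e\ni h}f_e=\phi_1.$$

Using (3), we obtain

$$\phi_1\le ts^2+\eta\max_eC_e\kappa(f_e,t\gamma_e).$$

Since $C_e|f_e|\le\sqrt{AB}$ and $\alpha\le1$,

$$C_e\kappa(f_e,t\gamma_e)\le\frac{4C_ef_e^2}{t\gamma_e}+16tC_e\gamma_e+\frac{2C_e|f_e|+4tC_e\gamma_e}\alpha\le\frac{4A}t+\frac{20tB+2\sqrt{AB}}\alpha.$$

Optimizing over $t$ gives

$$\phi_1\le4\sqrt{A\eta\,(s^2+20B\eta/\alpha)}+2\eta\sqrt{AB}/\alpha.$$

The claim follows from subadditivity of the square root and $4\sqrt{20}+2<20$. □

The next lemma supplies the weights $\gamma$. It is a form of min-flow max-cut duality.

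**Lemma 5.** *Let $f$ attain $C_{\rm flow}<\infty$. There is $\gamma$ with $C_ef_e^2/C_{\rm flow}\le\gamma_e\le1$ such that*

$$\sum_{e=(a,b)}\gamma_e(\chi_b-\chi_a)\le1\qquad\text{for all }\chi\in[0,1]^{H+1}.$$

*If the profile is chained, $\gamma$ can be chosen to be a unit flow.*

*Proof.* Put $w_e=C_ef_e^2/C_{\rm flow}$. Suppose first that $\chi\in[0,1]^{H+1}$ satisfies $\chi_b\ge\chi_a$ on every window. Its sublevel sets are closed, so

$$\sum_ew_e(\chi_b-\chi_a)=\int_0^1\sum_{e\text{ leaving }\{\chi\le t\}}w_e\,dt\le1.$$

Linear programming duality for the constraints $\chi_b-\chi_a\ge0$ gives multipliers $\lambda_e\ge0$ such that $\sum_e(w_e+\lambda_e)(\chi_b-\chi_a)\le1$ on the whole cube. Set $\gamma=w+\lambda$. Taking $\chi_j=\mathbf 1\{j>h\}$ shows that the load $\sum_{e\ni h}\gamma_e$ is at most one. In particular, $\gamma_e\le1$.

In a chained profile, the load is constant as $h$ ranges over any one window of the spanning path. Add the missing load to that window. Every load is then one, so $\gamma$ is a unit flow and the displayed sum equals $\chi_{H+1}-\chi_1\le1$. □

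### C.3 Proof of Theorem 1

Work on the event of Lemma 1(a). Costs are nonnegative, so $J_{T^\circ}(\pi)\ge(1-\xi)^HJ_{T^\star}(\pi)\ge J_{T^\star}(\pi)-W/(2N)$ for every $\pi$. Since $T^\circ\in\mathcal C$,

$$J_{T^\star}(\widehat\pi)\le\max_{T\in\mathcal C}J_T(\widehat\pi)+\frac W{2N}\le\max_{T\in\mathcal C}J_T(\pi^\circ)+\frac W{2N}+\epsilon_{\rm plan}.\tag8$$

For each $T\in\mathcal C$, apply Lemma 4 to $\pi^\circ$ with $\eta=8\Lambda/N$ and $\alpha=1/(2H)$. Lemma 5 permits $A=C_{\rm flow}$, $B=C_{\max}$, and $s=1$. Restoring the scale $W$ gives the main bound.

If $\gamma$ is a unit flow, then $\sum_e\gamma_e(\psi_b-\psi_a)=\psi_{H+1}-\psi_1$. By (7), we may then take $s=\sigma(\pi^\circ)/W$, which proves (i). For (ii), take $\gamma=f$ and $A=B=\max_eC_ef_e$.

All these steps are deterministic on the event of Lemma 1, so they hold simultaneously for all comparators and profiles. □

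### C.4 Retaining the RA-PEVI Guarantee

Under Assumption 2′, Lemma 1 of Anonymous (2027) gives an estimate $\widehat T$ and rowwise total-variation balls around it that contain $T^\star$ with probability at least $1-\delta/3$. Their equation (16), whose proof is deterministic, shows that every kernel $T$ in these balls satisfies $|J_T(\pi)-J_{\widehat T}(\pi)|\le\mathcal B_{\widehat T}(\pi)$. Here $\mathcal B_{\widehat T}$ is their expected cumulative penalty.

Enlarge each radius by $\xi$ and intersect $\mathcal C$ with the enlarged balls. Each row of $T^\circ$ is within $\xi$ of the corresponding row of $T^\star$, so $T^\circ$ survives and our bounds are unchanged.

Every surviving kernel is rowwise within $\xi$ of a kernel in the original balls. By coupling, their expected costs differ by at most $H\xi W=W/(2N)$. Thus (8) also gives

$$J_{T^\star}(\widehat\pi)-J_{T^\star}(\pi^\circ)\le2\mathcal B_{\widehat T}(\pi^\circ)+W/N+\epsilon_{\rm plan},$$

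which is their Theorem 1 up to $W/N$. The total failure probability is at most $\delta$.

## D FINITE-SAMPLE RATES AND LOWER BOUNDS

### D.1 Proof of Corollary 1

A transition row has at most $n=S+|\mathcal Z|$ outcomes. Let $\mathcal T_h$ contain all stage-$h$ kernels whose entries are multiples of $1/(2NHn)$, with only terminal outcomes when $h=H$.

Round each entry of $(1-\xi)T^\star$ up to this grid. Each row then has mass at most $1-\xi+\xi=1$, and the remainder can be placed on a terminal outcome. This verifies Assumption 1. The level in Lemma 1(b) satisfies

$$\Lambda\le HS|\mathcal I|\,n\log(2NHn+1)+H\log(3H/\delta).$$

The window $(h,h+1)$ generates the query $r$ with probability $\rho^{\pi^\circ}(r)$, and the query $(r,u,m^{\rm rev})$ with probability $\rho^{\pi^\circ}(r,u)$. Hence $C_e=C_{\rm lat}(\pi^\circ)$ satisfies (3) on the one-step windows.

Apply Lemma 4 with $f_e=\gamma_e=1$, $A=B=C_{\rm lat}(\pi^\circ)$, $s=\sigma(\pi^\circ)/W$, $\alpha=1$, and $\eta=8\Lambda/N$. Conclude by (8). □

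### D.2 Proof of Theorem 2

**Step 1: a voltage on the time steps.** For a probability vector $w$ on $[H]$, write $w(e)=\sum_{h\in e}w_h$. If $C_{\rm time}<\infty$, the minimax theorem gives

$$C_{\rm time}=\max_w\min_f\sum_eC_ew(e)f_e^2.$$

Average a maximizer with the uniform vector. The resulting $w$ has $w_h\ge1/(2H)$, and the inner minimum is at least $C_{\rm time}/2$.

Thomson's and Dirichlet's principles (Lyons & Peres, 2016, Chapter 2) state that, for positive resistances $r_e$, the least value of $\sum_er_ef_e^2$ over unit flows is the reciprocal of the least value of $\sum_e(\chi_b-\chi_a)^2/r_e$ over $\chi$ with $\chi_1=0$ and $\chi_{H+1}=1$. Truncating $\chi$ to $[0,1]$ does not increase the latter sum. Hence some such $\chi\in[0,1]^{H+1}$ satisfies

$$\sum_{e=(a,b)}\frac{(\chi_b-\chi_a)^2}{C_ew(e)}\le\frac2{C_{\rm time}}.\tag9$$

If $C_{\rm time}=\infty$, take $w$ uniform, and let $\chi$ be zero on the component of node $1$ and one elsewhere. Then (9) holds with both sides zero.

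**Step 2: the models.** Put

$$\varepsilon=\tfrac1{16}\min\big\{\sqrt{C_{\rm time}k/N},\,1/H\big\}.$$

Index the models by $\theta\in\{\pm1\}^k$. The observed state $x$ is uniform on $[k]$ and stays fixed. The hidden state is clean or damaged, and damage is permanent. The diagnostics are the null diagnostic and the audit. An intervention has *hazard* $\lambda$ if it leaves a clean state clean with probability $\exp(-\lambda)$. There are three interventions.

- *Go* has hazard $\lambda_h=w_h/2+\theta_x\varepsilon(\chi_{h+1}-\chi_h)$, which lies in $[w_h/4,3w_h/4]$.
- *Idle* has hazard $w_h$.
- *Stop* ends the episode at stage 1 with a Bernoulli loss of mean $1-\exp(-1/2)$. At later stages it acts as Idle.

An episode that is not stopped ends after the stage-$H$ transition, with loss one exactly when damage has occurred.

Go has the smallest hazard at every stage. The best continuing policy therefore always plays Go, whatever its diagnostics show, and has expected loss $1-\exp(-1/2-\theta_x\varepsilon)$. Let $\pi^\star$ use only null diagnostics, stop when $\theta_x=1$, and otherwise always play Go. This policy is optimal. A wrong choice between stopping and continuing costs at least $\exp(-1/2)(1-\exp(-\varepsilon))\ge\varepsilon/2$.

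**Step 3: the logger.** Give each $e\in\mathcal E$ weight $5/C_e$. For each $h$, add a separate filler edge $(h,h+1)$ of weight $1-5\sum_{e\ni h}1/C_e\ge0$. These weights form a nonnegative unit flow in an acyclic graph, so they are the edge probabilities of a random directed path from $1$ to $H+1$.

With probability $1/2$ the logger stops at stage 1. Otherwise it draws such a path, audits exactly at the path's nodes in $[H]$, plays Go on its windows from $\mathcal E$, and plays Idle on its filler edges. The schedule is independent of the environment, so Assumption 2 holds with $L=H$.

**Step 4: coverage.** If $\theta_x=1$, the only query of $\pi^\star$ in context $x$ is $(1,d_{\rm clean},x,\text{Stop})$. For this query the left side of (3) is at most $1/(5k)$ and the right side is $1/(2k)$.

Suppose $\theta_x=-1$. Along any logging path, the cumulative hazard before stage $a$ exceeds that of $\pi^\star$ by an amount in $[0,3/4]$. Each value of $d_a$ therefore has at least $\exp(-3/4)$ times its probability under $\pi^\star$. On a selected window the logger acts as $\pi^\star$ does, and windows with a common start are selected on disjoint events. Thus every query $p$ in context $x$ satisfies

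$$q(p)\ge\sum_e\frac{5\exp(-3/4)}{2C_e}\rho_e^{\pi^\star}(p)\ge\sum_e\frac{\rho_e^{\pi^\star}(p)}{C_e}.$$

**Step 5: information.** Flip one coordinate $\theta_x$. Given the path, the only observations whose conditional law changes are the endpoints of selected windows that start clean in context $x$. For $b=H+1$, the endpoint is the terminal loss.

Such an endpoint has the law of the indicator that a Poisson variable is zero. The two Poisson means $\mu,\mu'$ are at least $w(e)/4$ and differ by $2\varepsilon|\chi_b-\chi_a|$. By data processing, the KL divergence is at most

$$\mathrm{KL}(\mathrm{Poi}(\mu)\,\|\,\mathrm{Poi}(\mu'))\le\frac{(\mu-\mu')^2}{\mu'}\le\frac{16\varepsilon^2(\chi_b-\chi_a)^2}{w(e)}.$$

By the chain rule and (9), the divergence between the two logs is at most

$$\frac N{2k}\sum_e\frac5{C_e}\cdot\frac{16\varepsilon^2(\chi_b-\chi_a)^2}{w(e)}\le\frac{80N\varepsilon^2}{kC_{\rm time}}\le\frac12.$$

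Pinsker's inequality bounds their total variation by $1/2$.

Let $Y\in[0,1]$ be the probability, over $x$ and the policy's own randomness, that $\widehat\pi$ makes the wrong stopping decision. For uniform $\theta$, the two-point testing bound in each coordinate gives $\mathbb EY\ge1/4$. Hence $\Pr(Y\ge1/8)\ge1/7$, and this also holds for some fixed $\theta$. On that event, $\mathrm{SubOpt}(\widehat\pi)\ge\varepsilon Y/2\ge\varepsilon/16$. □

### D.3 Proof of Theorem 3

The construction hides many independent guessing problems in one kernel, as in Lee et al. (2023). It makes each stage decisive with probability $1/H$, as in the MDP lower bounds of Azar et al. (2013) and Li et al. (2024).

**Step 1: the models.** Write $|\mathcal D|=3D_0$, $|\mathcal X|=X_0$, and $|\mathcal I|=2I_0+1$. Put

$$K_0=D_0^2X_0^2I_0\ge\frac{S^2|\mathcal I|}{27},\qquad\Delta=\tfrac14\min\big\{1,\sqrt{CHK_0/N}\big\}.$$

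A damage state is a pair $(j,s)\in[D_0]\times\{0,\pm1\}$, with $d_{\rm clean}=(1,0)$, and $x_1$ is uniform. An intervention is either *blank* or a pair $(\iota,\hat s)\in[I_0]\times\{\pm1\}$. Each tuple $\omega=(h,j,x,\iota,j',x')$ with $h<H$ carries an unknown sign $\theta_\omega$. The transitions are as follows.

- If $s\ne0$, the episode ends. The loss is zero if the intervention is non-blank with $\hat s=s$, and one otherwise.
- If $s=0$ and $h=H$, the episode ends with loss zero.
- If $s=0$ and $h<H$, the next pair $(j',x')$ is uniform. Given this pair, $s'=\pm1$ with probability $(1\pm\Delta\theta_\omega)/(2H)$, and otherwise $s'=0$. Under blank, $\theta_\omega$ is replaced by zero.

Besides the null diagnostic and the audit, there is a *check*, which returns $j$ and a fresh uniform suggestion $\iota^\circ\in[I_0]$. A stage is *compliant* if the harness uses the check and then plays $(\iota^\circ,\pm1)$. Compliant stages have control cost zero and all others have cost $1/H$. Thus $W=2$.

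The law of $(j_h,x_h,|s_h|)_{h\le\tau}$ depends on neither the policy nor $\theta$. Stage $h\ge2$ is reached with probability $(1-1/H)^{h-2}\ge1/\mathrm e$.

**Step 2: the cost of mistakes.** Say that a reached stage is a *mistake* if it is not compliant, or if it follows a non-blank transition indexed by $\omega$ and has $\hat s\ne\theta_\omega$.

Given the past and $(j_h,x_h)$, compliance and a compliant guess are independent of $s_h$. A compliant stage $h\ge2$ therefore has expected cost $(1-\hat s\Delta\theta_\omega)/(2H)$, or $1/(2H)$ after blank. A noncompliant stage costs at least $1/H\ge(1+\Delta)/(2H)$. It follows that

$$J(\pi)\ge\frac{1-\Delta}{2H}\sum_{h=2}^H\Pr(\tau\ge h)+\frac\Delta H\sum_{h=1}^H\Pr(\text{mistake at }h).$$

The policy $\pi^\star$ that always complies and guesses $\theta_\omega$, guessing arbitrarily at stage 1, attains the first term. It is admissible because $\omega$ can be read from its public history. Hence $\pi^\star$ is optimal, and

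$$\mathrm{SubOpt}(\pi)\ge\frac\Delta H\sum_h\Pr(\text{mistake at }h).\tag{10}$$

**Step 3: the logger and coverage.** With probability $2/C$, the logger audits every stage and plays uniform non-blank interventions. Otherwise it picks a uniform parity. At stages of that parity it audits and plays a uniform non-blank intervention. At the other stages it uses the null diagnostic and plays blank. The schedule is independent of the environment, so Assumptions 2 and 2′ hold.

Let $\mu_h(d,x)$ be the stage-$h$ occupancy when all signs are unbiased. A non-blank row $r$ has $\rho^{\pi^\star}(r)\le(1+\Delta)\mu_h(d,x)/I_0$. The alternating episodes give $q(r)\ge\mu_h(d,x)/(8I_0)$. Thus $C_Q\le10$.

A row with a nonterminal outcome has $s=0$, so $\rho^{\pi^\star}(r)\le\mu_h(d,x)/I_0$. The probability that an episode is fully audited and visits this row is $\mu_h(d,x)/(CI_0)$. Thus $C_K\le C$.

**Step 4: information.** In an alternating episode, every biased sign is unlabeled and is met by blank, whose outcome ignores the sign. The law of such an episode does not depend on $\theta$.

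Fix $\omega$ with $2\le h\le H-1$. A fully audited episode contains the transition $\omega$ with $s'\ne0$ with probability at most $1/(HK_0)$. The KL divergence between the two possible laws of that sign is $\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. Flipping $\theta_\omega$ therefore changes the law of the log by at most

$$\frac{8N\Delta^2}{CHK_0}\le\frac12$$

in KL divergence, and by at most $1/2$ in total variation.

**Step 5: reduction to testing.** Draw $\iota_h^\circ$ at every stage, whether or not it is observed. For $\omega=(h,j,x,\iota,j',x')$ as in Step 4, let $E_\omega$ be the event that stage $h+1$ is reached and

$$(j_h,x_h,\iota_h^\circ,j_{h+1},x_{h+1})=(j,x,\iota,j',x').$$

Its probability depends on neither the policy nor $\theta$. For fixed $h$, these events are disjoint and have total probability at least $1/\mathrm e$.

For a fixed policy, let $a_\omega(\pm1)$ be the conditional probability, given $E_\omega$, that stages $h$ and $h+1$ are both compliant and $\hat s_{h+1}=\pm1$. On $E_\omega$ we have $s_1=\dots=s_h=0$, and a compliant stage does not observe its sign. So $a_\omega(\pm1)$ does not depend on $\theta$, and $a_\omega(1)+a_\omega(-1)\le1$.

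On $E_\omega$, a mistake occurs at $h$ or $h+1$ unless the event defining $a_\omega(\theta_\omega)$ holds. Each stage is charged at most twice, so (10) gives

$$\mathrm{SubOpt}(\pi)\ge\frac\Delta{2H}\sum_\omega\Pr(E_\omega)\big(1-a_\omega(\theta_\omega)\big).$$

Apply this to $\widehat\pi$ with $\theta$ uniform. Step 4 and the two-point testing bound give $\mathbb E\,a_\omega(\theta_\omega)\le3/4$. Therefore

$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge\frac{\Delta(H-2)}{8\mathrm eH}\ge\frac\Delta{24\mathrm e}.$$

Some fixed $\theta$ does at least as badly as this average. Substituting $\Delta$ and using $96\mathrm e\sqrt{27}<1400$ completes the proof. □
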